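\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\textsf{The Asymptotic Trade-Off between Sample Size and Rank\\ of Hierarchical Kernels for Isotropic Gaussian Processes\\ in High Dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchically compositional kernel of rank $r$ is trained on $n$ points with $O(nr)$ memory. We determine how accurate a kernel of this structure can be, and how a budget should be divided between $n$ and $r$, when the dimension $d$ tends to infinity and $\log n$ and $\log r$ are proportional to $d$. The target is a Gaussian process whose covariance is any mixture of the kernels $\exp(-\tau\|x-x'\|^2/2)$, for example a Mat\'ern kernel. The inputs are standard normal, or uniform in the ball of radius $\sqrt d$. Among all trees and low-rank factors chosen without the responses, the best hierarchical kernel learns the mixture components with $\tau<W$ and misses those with $\tau>W$, where
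\[
W=n^{2/d}\Big(\frac{N}{N+1}\Big)^{2N+1}
\qquad\text{and $N$ solves}\qquad
\frac{(N+1)^{N+1}}{N^N}=r^{1/d}.
\]
A block-diagonal kernel attains this threshold for every input distribution in the ball. Under a memory budget $nr$, the threshold is maximized by increasing $r$ along with $n$ until $r^{1/d}\approx1.49$, and only $n$ afterwards. For normal inputs, hyperplane trees of depth $\log_2(n/r)\sim\gamma d$, with $0<\gamma<1$, have a strictly smaller threshold. The lower bounds come from a sharp entropy power inequality for the spectrum of the Gaussian kernel.
\end{abstract}

\section{Introduction}
Exact kernel regression on $n$ points works with a dense $n\times n$ matrix. The hierarchically compositional kernel of \citet{CAS} avoids this matrix. It keeps the base kernel inside the leaves of a partitioning tree and joins the leaves by nested Nystr\"om approximations of rank $r$, so that training needs $O(nr)$ memory and $O(nr^2)$ operations. Its authors point out that off-diagonal blocks are far from low rank in high dimensions. They therefore propose to judge the construction as a kernel in its own right, and not by its distance from the original matrix.

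Their experiments leave three questions open. How much accuracy does a given rank retain? Should additional memory be spent on $n$ or on $r$? How much does the choice of partition matter? On the second question, their two test cases give opposite answers \citep[Section~5.5]{CAS}. We answer these questions for isotropic Gaussian processes in the limit where $d\to\infty$ and $(\log n)/d$ converges. The same experiments suggest this scaling: on seven of their eight data sets, $(\log n)/d$ lies between $0.14$ and $1.22$.

\subsection{Preliminary}\label{sec:prelim}
Write $G_\tau(x,x')=\exp(-\tau\|x-x'\|^2/2)$. The base kernel on $\real^d$ is
\begin{equation}\label{eq:kernel}
k(x,x')=\E_\tau\, G_\tau(x,x'),\qquad Q(w):=\Pr(\tau>w),
\end{equation}
where $\tau\ge0$ is a random variable whose law may depend on $d$. These are exactly the continuous radial kernels with unit diagonal that are positive-definite in every dimension \citep{Schoenberg}. They include the Gaussian, Mat\'ern and normalized inverse multiquadric kernels with any bandwidth.

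Let $f$ be a centered Gaussian process with covariance $k$. The training inputs $x_1,\dots,x_n$ and a test input $x$ are drawn independently, and independently of $f$, from a distribution $\mu$ called the \emph{design}. The response $y_i$ is $f(x_i)$ plus independent $\cN(0,\lambda)$ noise, with $\lambda>0$ fixed. The \emph{risk} of a predictor $\hat f$ is $\E(\hat f(x)-f(x))^2$. The zero predictor has risk one. All sets and maps are assumed measurable, and logarithms are natural unless a base is shown.

A \emph{hierarchical method of rank $r$} selects a subset $X$ of the training inputs, a symmetric kernel $\tilde k$, and a finite binary tree that recursively partitions $\real^d$ into domains $S_i$, such that
\begin{enumerate}
\item every leaf domain contains at most $r$ points of $X$, and
\item for every node $i$, the restriction of $\tilde k$ to $S_i\times(\real^d\setminus S_i)$ has rank at most $r$.
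\end{enumerate}
These choices may depend on $k$, $\mu$, the training inputs and independent randomness, but not on the responses. The method outputs $\hat f=\sum_{x_i\in X}c_i\tilde k(\cdot,x_i)$, where the coefficients are arbitrary functions of all the data. Any loss and any regularization are thus allowed. Let $R(n,r)$ be the infimum of the risk over these methods. In particular, $R(n,n)$ is the risk of the exact posterior mean.

The kernel of \citet{CAS}, with leaves of size at most $r$, belongs to this class for every choice of tree and landmarks. Indeed, its values between a union of children of a node and the rest of the space factor through the $r$ landmarks of that node. For the same reason, a node with many children may be replaced by a binary subtree.

We need two conditions on a sequence of designs indexed by $d$. The sequence is \emph{bounded} if, for every $\epsilon>0$, the probability $\mu\{\|x\|^2>(1+\epsilon)d\}$ is exponentially small in $d$. All designs on the ball of radius $\sqrt d$ are bounded, including those on $[-1,1]^d$. The sequence is \emph{spread} if $\mu$ has a density $p$ and, for every $\epsilon>0$,
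\[
\mu\{p(x)>(2\pi e)^{-d/2}e^{\epsilon d}\}\to0.
\]
The standard normal design and the uniform design on that ball have both properties.

\subsection{Approximate Kernels and Their Analyses}
The first line of related work concerns low-rank kernels. Nystr\"om approximations preserve statistical rates once the rank reaches an effective dimension of the problem, up to logarithms \citep{Bach13,Rudi,Musco}. For tensor-product fields, the necessary rank is exponential in $d$, and the exponent is the entropy of the one-dimensional eigenvalues \citep{Lifshits}. For a Gaussian kernel and a normal design, that result is the case of ours with no partitioning.

The second line concerns partitioned kernels. Independent blocks can outperform low-rank approximations of similar cost \citep{Stein}, and localized estimators attain optimal rates in $n$ under suitable assumptions \citep{Meister,ParK}. The two ideas are combined by \citet{Snelson}, \citet{Katzfuss}, \citet{CAS} and \citet{ChenStein}. In fixed dimension, accurate matrix approximation is also possible at nearly linear cost, with a logarithmic factor whose exponent grows with $d$ \citep{Schaefer}. We are not aware of a result that identifies the best risk of a hierarchical kernel as a function of both $n$ and $r$. Rates in $n$ cannot do so in our regime, because $n^{1/d}$ is bounded and the answer lies in the constants.

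The third line is high-dimensional asymptotics. \citet{Ghorbani} find the risk of exact kernel regression when $n$ is polynomial in $d$. \citet{Biroli} study density estimation when $n$ is exponential in $d$.

The closest mathematical precedent comes from another field. \citet{HJW} study the compression of quantum states into a classical label and a vector in a small space, and give a variational formula for finite ensembles. Here a cell of the partition plays the role of the label, and the rank plays the role of the dimension of the space. Their chain inequality reappears as Lemma~\ref{lem:chain}. We solve the corresponding variational problem for the Gaussian kernel, and we prove a converse that excludes even partial recovery.

\subsection{Main Result}
Define two increasing bijections $g$ and $s$ of $(0,\infty)$ by
\[
g(N)=(N+1)\log(N+1)-N\log N,\qquad s\big(N(N+1)\big)=g(N).
\]
Throughout the paper,
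\begin{equation}\label{eq:regime}
d\to\infty,\qquad r\le n,\qquad \frac{\log n}{d}\to\alpha,\qquad \frac{\log r}{d}\to\beta,\qquad 0<\beta\le\alpha<\infty.
\end{equation}
The \emph{resolution} is
\begin{equation}\label{eq:W}
W=W(\alpha,\beta)=e^{2(\alpha-\beta)}s^{-1}(\beta)
=e^{2\alpha}\Big(\frac N{N+1}\Big)^{2N+1},\qquad N=g^{-1}(\beta).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and fix $0<\eta<\min\{1,W\}$.
\begin{enumerate}
\item[(a)] If the designs are bounded, there is $c>0$ such that, for all large $d$ and every kernel \eqref{eq:kernel},
\[
R(n,r)\le Q(W-\eta)+e^{-cd}.
\]
The bound is attained by ridge regression with a block-diagonal kernel, on a random partition that does not depend on $k$, $\mu$ or the data. Training takes $nr\,e^{o(d)}$ memory and $nr^2e^{o(d)}$ operations and kernel evaluations.
\item[(b)] If the designs are bounded and spread, then for all large $d$ and every kernel \eqref{eq:kernel},
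\[
R(n,r)\ge(1-\eta)\,Q(W+\eta).
\]
\end{enumerate}
\end{theorem}

For bounded and spread designs, and a fixed law of $\tau$ with no atom at $W$, the optimal risk thus converges to $Q(W)$. The kernel enters only through $Q$, and the resources only through $W$. Hence the allocation between $n$ and $r$ that maximizes the resolution is the same for all kernels \eqref{eq:kernel}.

The formula has a geometric reading. A partition of the ball into $n/r$ cells can reduce the squared radius from $d$ to $d(n/r)^{-2/d}$. On a ball of squared radius $dt$, the kernel $G_\tau$ has numerical rank about $e^{d\,s(\tau t)}$. Equating this rank with $r$ gives $\tau=W$. The main difficulty is to show that no other cell shape and no coupling between cells does better.

\section{Piecewise Low-Rank View}\label{sec:reduction}
We first reduce the learning problem to an approximation problem. This section is nonasymptotic and holds for every covariance with unit diagonal.

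For a set $C$, let $T_C$ be the integral operator of $k$ on $L^2(C,\mu)$. Its trace is $\mu(C)$. Write $\|T\|_{(D)}$ for the sum of the $D$ largest eigenvalues of $T$. If $\Pi_V$ is the orthogonal projection onto a subspace $V$ of $L^2(C,\mu)$, then
\begin{equation}\label{eq:proj}
\E\|f-\Pi_Vf\|^2_{L^2(C,\mu)}=\tr\big((I-\Pi_V)T_C\big).
\end{equation}
By Ky Fan's principle, the minimum over $\dim V\le D$ is $\mu(C)-\|T_C\|_{(D)}$. For a finite partition $\cC$ of $\real^d$, the least error of an approximation with $D$ functions per cell is therefore
\[
e(\cC,D)=1-\sum_{C\in\cC}\|T_C\|_{(D)}.
\]
We write $e_\tau(\cC,D)$ for this quantity when $k=G_\tau$.

\subsection{From Trees to Cells}
Any tree, however deep or unbalanced, can be cut into a small number of pieces, each attached to the rest by at most three connections. This gives a lower bound.

\begin{proposition}\label{prop:lower}
If $r\le n$, then $R(n,r)\ge\inf\{e(\cC,5r):|\cC|\le3n/r\}$.
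\end{proposition}

\begin{proof}
Condition on $X$, $\tilde k$ and the tree, which are independent of $f$. Visit the nodes from the leaves upward. Mark a node if its domain contains more than $r$ points of $X$ that lie in the domain of no marked descendant. No leaf is marked, and each marked node has at most $2r$ such points. Thus at most $n/r$ nodes are marked. Mark also the root, and then all least common ancestors of marked nodes. The marked set is now closed under least common ancestors and has size at most $2n/r+1\le3n/r$.

For a marked node $i$, let $C_i$ be $S_i$ with the domains of its marked proper descendants removed. These cells partition $\real^d$, and each contains at most $2r$ points of $X$. By the closure property, each of the two subtrees below $i$ has at most one highest marked node. Hence $C_i$ is $S_i$ with at most two domains $S_j$ removed.

Restrict the functions $\tilde k(\cdot,x')$, $x'\in X$, to $C_i$. Those with $x'\notin S_i$ span at most $r$ dimensions. By symmetry of $\tilde k$, those with $x'$ in one removed domain also span at most $r$ dimensions. At most $2r$ functions remain. Thus $\hat f|_{C_i}$ belongs to a space of dimension at most $5r$ that does not depend on $f$, and \eqref{eq:proj} gives the claim.
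\end{proof}

The cells in this proof depend only on $X$ and the tree. If the responses are used to choose among $J$ kernels sharing $X$ and the tree, the bound holds with $5Jr$ in place of $5r$. Our lower bounds therefore also cover a grid search over $J=e^{o(d)}$ parameter values.

\subsection{From Cells to Predictors}
Given a partition $\cC$, keep the first $r$ training points of each cell, or all of them if there are fewer. Let $\tilde k$ equal $k$ within cells and zero across cells. We call ridge regression with this kernel and with parameter $\lambda$ the \emph{block predictor}. It is a hierarchical method of rank $r$, namely that of \citet{CAS} with empty landmark sets.

\begin{proposition}\label{prop:upper}
Let $\cC$ be a fixed partition with $M$ cells. For every $D\ge1$, the risk of the block predictor is at most
\[
e(\cC,D)+(1+\lambda)D\Big(\frac1r+\frac{2M}n\Big).
\]
\end{proposition}

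\begin{proof}
Consider a cell $C$ with $\mu(C)>0$, and condition on the number $m$ of training points in it. The $m'=\min\{m,r\}$ retained points are independent draws from $\mu_C=\mu(\cdot\mid C)$. On $C$, the block predictor is the conditional mean of $f$ given these observations. It is therefore no worse than any other predictor based on them.

Let $u_1,\dots,u_{D'}$, with $D'\le D$, be an orthonormal basis in $L^2(\mu_C)$ of an optimal space $V$. If $m\ge1$, estimate $\ip{f}{u_j}$ by $\frac1{m'}\sum_iy_iu_j(x_i)$. Given $f$, this estimate is unbiased. Its variance, averaged over $f$, is at most $(1+\lambda)/m'$, since $\E[y_i^2\mid x_i]=1+\lambda$. The error in $L^2(\mu_C)$ thus exceeds the approximation error by at most
\[
\frac{(1+\lambda)D}{m'}\le(1+\lambda)D\Big(\frac1r+\frac2{m+1}\Big).
\]
The right side also bounds the error when $m=0$. Since $m$ is binomial, $\E(m+1)^{-1}\le1/(n\mu(C))$. Multiply by $\mu(C)$ and sum over the cells.
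\end{proof}

\section{An Optimal Kernel}\label{sec:upper}
By Proposition~\ref{prop:upper}, part (a) of Theorem~\ref{thm:main} requires a partition with small cells and a bound on the numerical rank in each cell.

\subsection{Partitioning of Domain}
We use a tree of random spherical codes, as in successive refinement for source coding \citep{Equitz}. The tree structure makes it inexpensive to locate a point.

\begin{lemma}\label{lem:partition}
Fix $0<t\le v$. For large $d$ there is a random partition of $\real^d$ into one leftover cell and at most $(v/t)^{d/2}e^{o(d)}$ other cells, each contained in a ball of squared radius $dt$. Every $x$ with $\|x\|^2\le dv$ is left over with probability at most $\lceil\sqrt d\rceil e^{-d}$. The cell of a point can be found in $e^{O(\sqrt d)}$ operations.
\end{lemma}

\begin{proof}
Let $L=\lceil\sqrt d\rceil$, $\kappa=(t/v)^{1/(2L)}$ and $b=\lceil2d^2\kappa^{-d}\rceil$. For large $d$ we have $\kappa^2\ge1/2$. For each of $L$ levels, independently draw $b$ uniform unit vectors $u_1,\dots,u_b$. The root is the centered ball of radius $\sqrt{dv}$. A ball with center $c$ and radius $\rho$ has $b$ children, with centers $c+\rho\sqrt{1-\kappa^2}\,u_j$ and radius $\kappa\rho$. A point passes to the first child that contains it. It is left over if there is no such child or if it lies outside the root.

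Suppose that $a=\|x-c\|\le\rho$ and that $u_j$ is within angle $\arcsin\kappa$ of $x-c$. The squared distance from $x$ to the $j$th center is then at most
\[
a^2-2a\rho(1-\kappa^2)+\rho^2(1-\kappa^2).
\]
This function is convex in $a$ and is at most $\kappa^2\rho^2$ at $a=0$ and $a=\rho$. Hence the $j$th child contains $x$.

Let $\omega_d$ be the volume of the unit ball. A spherical cap has at least the area of its base, and $\omega_d\le2\omega_{d-1}$. The angle condition therefore has probability at least $\omega_{d-1}\kappa^{d-1}/(d\omega_d)\ge\kappa^d/(2d)$. The probability of failure at one level is at most $e^{-d}$. Finally, there are $b^L\le(3d^2)^L(v/t)^{d/2}$ leaves, and locating a point costs $O(dbL)$.
\end{proof}

\subsection{Numerical Rank in a Ball}\label{sec:ball}
We use the known Hermite expansion of the Gaussian kernel \citep{Zhu}. For $N>0$, put $q=N/(N+1)$ and $a^2=(1-q^2)/(2q)$, and define
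\[
\psi_j(x)=(1-q^2)^{1/4}\frac{q^{j/2}}{\sqrt{2^jj!}}H_j(ax)\,e^{-(1-q)x^2/2},\qquad j\ge0,
\]
where $H_j$ is the Hermite polynomial for the weight $e^{-x^2}$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\sum_j\psi_j(x)\psi_j(x')=e^{-(x-x')^2/2},\qquad
\sum_jz^j\psi_j(x)^2=\sqrt{\frac{1-q^2}{1-z^2q^2}}\exp\frac{(1-q)(z-1)x^2}{1+zq}
\end{equation}
for $0<z<1/q$. Under the distribution $\cN(0,N(N+1))$, the $\psi_j$ are orthogonal with squared norms $(1-q)q^j$. These numbers are the eigenvalues of the kernel, and their entropy is $g(N)$. Thus $s(t)$ is the entropy of the spectrum of $G_1$ under $\cN(0,t)$.

\begin{lemma}\label{lem:ball}
Fix $t,\tau_0>0$ and $\beta'>s(\tau_0t)$. There is $c>0$ with the following property for large $d$. On the ball $\|x\|^2\le dt$ there is a function space $V$ of dimension at most $e^{\beta'd}$ such that, for each $\tau\le\tau_0$, there are maps $\Phi,\tilde\Phi$ into $\ell^2$ satisfying
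\[
\ip{\Phi(x)}{\Phi(x')}=G_\tau(x,x'),\qquad\|\tilde\Phi(x)\|\le1,\qquad\|\Phi(x)-\tilde\Phi(x)\|\le e^{-cd},
\]
and every coordinate of $\tilde\Phi$ belongs to $V$.
\end{lemma}

\begin{proof}
Let $N(N+1)=\tau_0t$, and choose $N'>N$ with $g(N')<\beta'$. For a multi-index $j$, put $\Psi_j(x)=\prod_i\psi_{j_i}(x_i)$. Then $\Psi$ is a feature map of $G_1$, so $\|\Psi(x)-\Psi(x')\|\le\|x-x'\|$.

Let $m(z)$ be the second expression in \eqref{eq:mehler} evaluated at $x^2=\tau_0t$. Direct differentiation gives $m(1)=1$ and $m'(1)=N$. Hence some $z\in(1,1/q)$ has $z^{-N'}m(z)=e^{-c_1}<1$. For $\|x\|^2\le d\tau_0t$,
\[
\sum_{|j|>dN'}\Psi_j(x)^2\le z^{-dN'}m(z)^d=e^{-c_1d}.
\]
The number of remaining indices is $\binom{d+\lfloor dN'\rfloor}{d}\le e^{dg(N')}$.

Fix $0<c_2<\beta'-g(N')$ and a grid in $[0,\sqrt{\tau_0}]$ with spacing $e^{-c_2d}$. Let $V$ be spanned by the functions $\Psi_j(\sigma x)$, with $|j|\le dN'$ and $\sigma$ in the grid. Take $\Phi(x)=\Psi(\sqrt\tau x)$, and let $\tilde\Phi(x)$ be the truncation of $\Psi(\sigma x)$ for the grid point nearest to $\sqrt\tau$. The error is at most $e^{-c_1d/2}+e^{-c_2d}\sqrt{dt}$.
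\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\tau_0=W-\eta$. Choose $v>1$ with $v\tau_0<W$, and put $t=ve^{-2(\alpha-\beta)}$. Then $s(\tau_0t)<\beta$, so we may fix $\beta'$ strictly between these two numbers. Lemma~\ref{lem:partition} gives a partition with $M\le(n/r)e^{o(d)}$ cells. Since the designs are bounded, the expected mass of the leftover cell is exponentially small.

On any other cell $C$, use a translate of the space $V$ in Lemma~\ref{lem:ball}. With independent standard normal $\xi_j$, the process $\sum_j\xi_j\Phi_j$ has covariance $G_\tau$, whereas $\sum_j\xi_j\tilde\Phi_j$ belongs to $V$. The error \eqref{eq:proj} for the kernel $G_\tau$ is therefore at most $e^{-2cd}\mu(C)$ when $\tau\le\tau_0$. It is at most $\mu(C)$ for every $\tau$. Because \eqref{eq:proj} is linear in the kernel, the expectation of $e(\cC,\lfloor e^{\beta'd}\rfloor)$ exceeds $Q(\tau_0)$ by at most an exponentially small amount.

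The remaining term in Proposition~\ref{prop:upper} is at most $e^{-(\beta-\beta')d+o(d)}$. None of these estimates depends on $k$. The cost bounds follow because the blocks have size at most $r$ and total size at most $n$.
\end{proof}

\section{Entropy View}\label{sec:lower}
For the converse, we show that no set of a given volume has an exponentially smaller numerical rank than a ball. We first compare volume with the entropy of the spectrum, and then compare that entropy with rank.

\subsection{Feature Space}
In the complex space $\ell^2(\mathbb N^d)$, with $\mathbb N=\{0,1,\dots\}$, let
\[
\phi_z=e^{-\|z\|^2/2}\big(z^j/\sqrt{j!}\big)_{j\in\mathbb N^d},\qquad z\in\mathbb C^d.
\]
For real arguments, $\ip{\phi_x}{\phi_{x'}}=G_1(x,x')$. Let $A$ be the diagonal operator that multiplies coordinate $j$ by $|j|$. Its null space is spanned by $\phi_0$, and $\ip{\phi_x}{A\phi_x}=\|x\|^2$.

For a random vector $Y\in\real^d$ with finite second moment, define
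\[
\rho_Y=\E\,\phi_Y\phi_Y^*,\qquad S(Y)=S(\rho_Y)=-\tr(\rho_Y\log\rho_Y).
\]
This is the kernel entropy studied by \citet{Bach23}. The nonzero eigenvalues of $\rho_Y$ are those of $G_1$ under the law of $Y$. Hence $S$ is invariant under rigid motions and additive over independent coordinates. By Section~\ref{sec:ball}, it equals $s(t)$ for a scalar $\cN(0,t)$ variable. We write $h(Y)$ for differential entropy.

We use three standard facts about positive operators of unit trace \citep{Wehrl,Ohya}.
\begin{enumerate}
\item[(E1)] If $\tr(A\rho)\le dN$, then $S(\rho)\le dg(N)$. In particular, $S(Y)$ is finite.
\item[(E2)] $S$ is lower semicontinuous in trace norm. Since $x\mapsto\phi_x\phi_x^*$ is bounded and continuous in that norm, $S(Y)$ is lower semicontinuous under convergence in distribution.
\item[(E3)] The relative entropy $\KL(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ is jointly convex and lower semicontinuous. It therefore satisfies Jensen's inequality.
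\end{enumerate}

\subsection{An Entropy Power Inequality}
We begin with a property of the function $s$ and a chain inequality.

\begin{lemma}\label{lem:convex}
The function $ts'(t)$ increases strictly from $0$ to $1/2$ on $(0,\infty)$. In particular, $u\mapsto s(e^u)$ is strictly convex.
\end{lemma}

\begin{proof}
With $t=N(N+1)$ and $z=1/(2N+1)$,
\[
ts'(t)=\frac{N(N+1)}{2N+1}\log\Big(1+\frac1N\Big)
=\frac{(1-z^2)\operatorname{artanh}z}{2z}
=\frac12-\sum_{j\ge1}\frac{z^{2j}}{4j^2-1}.
\]
As $t$ increases, $z$ decreases from $1$ to $0$.
\end{proof}

\begin{lemma}\label{lem:chain}
If $(Y,Z)$ has finite second moment, then $S(Y,Z)\ge S(Y)+\E_y\,S(Z\mid Y=y)$.
\end{lemma}

\begin{proof}
Let $\rho_{Z|y}$ be the operator of the conditional law. We have $\rho_{(Y,Z)}=\E_y[\phi_y\phi_y^*\otimes\rho_{Z|y}]$ and $\rho_Y\otimes\rho_Z=\E_y[\phi_y\phi_y^*\otimes\rho_Z]$. By (E3),
\[
S(Y)+S(Z)-S(Y,Z)=\KL(\rho_{(Y,Z)}\|\rho_Y\otimes\rho_Z)
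\le\E_y\KL(\rho_{Z|y}\|\rho_Z)=S(Z)-\E_yS(\rho_{Z|y}).
\]
All the entropies are finite by (E1), so $S(Z)$ cancels.
\end{proof}

The next theorem states that normal distributions minimize the kernel entropy for a given differential entropy. Related inequalities for bosonic noise channels appear in \citet{DePalma}. Our application needs the form below, which is an equality for normal distributions at every variance. The proof uses the rotation argument of \citet{Lieb} and \citet{Geng}.

\begin{theorem}\label{thm:epi}
Let $Y\in\real^d$ have finite second moment and finite differential entropy. Then
\[
S(Y)\ge d\,s\Big(\frac{e^{2h(Y)/d}}{2\pi e}\Big),
\]
with equality for $\cN(0,tI)$. More generally, split $Y$ into orthogonal blocks $Y_1,\dots,Y_B$ of dimensions $d_b$, and define $t_b$ by $h(Y_b\mid Y_1,\dots,Y_{b-1})=\frac{d_b}2\log(2\pi et_b)$. Then $S(Y)\ge\sum_bd_bs(t_b)$.
\end{theorem}

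\begin{proof}
Fix $t,\epsilon>0$, put $\theta=2ts'(t)$, and consider
\[
F(Z)=S(Z)-\theta h(Z)+\epsilon\,\E\|Z\|^2.
\]
Set $F=+\infty$ if $Z$ has no density or has infinite second moment. For scalar $Z$,
\[
F(Z)=S(Z)+\theta\KL\big(Z\,\|\,\cN(0,\theta/\epsilon)\big)+\frac\epsilon2\E Z^2-\frac\theta2\log\frac{2\pi\theta}\epsilon.
\]
Thus $F$ is bounded below and lower semicontinuous, and its sublevel sets are tight. It attains a finite minimum $F_*$ over scalar laws. A minimizer is centered, because translation changes only the second moment. It has a variance $w\in(0,\infty)$.

Take $m$ independent copies $Z_1,\dots,Z_m$ of a minimizer. Apply an orthogonal transformation to obtain a vector $U$ with $U_1=m^{-1/2}\sum_iZ_i$. Each of the three terms of $F$ is additive over independent coordinates and invariant under this transformation. Lemma~\ref{lem:chain} and the chain rule for $h$ give
\[
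mF_*=F(U)\ge F(U_1)+\sum_{i=2}^m\E_u\,F(U_i\mid U_{<i}=u)\ge F(U_1)+(m-1)F_*.
\]
Hence $F(U_1)\le F_*$. By the central limit theorem and lower semicontinuity, $\cN(0,w)$ is also a minimizer. Consequently,
\[
F_*\ge s(w)-\frac\theta2\log(2\pi ew)\ge s(t)-\frac\theta2\log(2\pi et),
\]
where the second step is the tangent inequality from Lemma~\ref{lem:convex}. Letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:tangent}
S(Z)\ge s(t)+2ts'(t)\Big(h(Z)-\frac12\log(2\pi et)\Big)
\end{equation}
for every $t>0$ and every scalar $Z$ with finite second moment.

Apply \eqref{eq:tangent} to each coordinate of $Y$, conditionally on the preceding coordinates, with $t=t_b$ in block $b$. Take expectations and add. The terms in parentheses sum to zero in each block, and Lemma~\ref{lem:chain} bounds the sum of the left sides by $S(Y)$.
\end{proof}

\subsection{From Partial to Nearly Complete Approximation}
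A space that captures a small fraction of each feature vector does not directly bound the entropy. The next lemma enlarges such a space, by a subexponential factor, until it captures almost all of each of those vectors. It is an analogue of the blowing-up lemma \citep{AGK,Osborne}. Chebyshev filters are used for a similar purpose by \citet{Arad}.

\begin{lemma}\label{lem:amplify}
Let $P$ be an orthogonal projection of rank at most $D$, and let $0<\delta\le1/2$. There is an orthogonal projection $P'$ of rank at most $D\exp(8\sqrt d\log(4/\delta))$ such that
\[
\|P\phi_x\|\cdot\|(I-P')\phi_x\|\le\delta\qquad\text{for all }x\in\real^d.
\]
\end{lemma}

\begin{proof}
Let $U_z$, $z\in\mathbb C^d$, be the unitary Weyl operators \citep{Folland}, determined by
\[
\ip{\phi_y}{U_z\phi_w}=\ip{\phi_y}{\phi_w}\exp\big(\bar y\cdot z-\bar z\cdot w-\|z\|^2/2\big).
\]
They satisfy $U_x\phi_0=\phi_x$, and $U_xU_zU_x^*$ is $U_z$ times a scalar of modulus one. For $0<a\le1$, let $z$ have independent circular complex normal coordinates with $\E|z_i|^2=2(1-a)/(1+a)$. Then
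\begin{equation}\label{eq:weyl}
a^A=\Big(\frac2{1+a}\Big)^d\,\E\,U_z.
\end{equation}
Indeed, a Gaussian integral shows that both sides have matrix element $\ip{\phi_y}{\phi_w}e^{-(1-a)\bar y\cdot w}$ between $\phi_y$ and $\phi_w$.

Put $\zeta=\delta/2$, $l=\lceil\sqrt d\log(4/\delta)\rceil$ and $a=1/\cosh(d^{-1/2})$. With the Chebyshev polynomial $T_l$, define $p(u)=T_l(u/a)/T_l(1/a)$. Then $p(1)=1$, and $|p|\le1/\cosh(l/\sqrt d)\le\zeta$ on $[0,a]$. It follows that
\[
\|p(a^A)-\phi_0\phi_0^*\|\le\zeta.
\]
Expand $p$ in monomials and apply \eqref{eq:weyl} to each power $a^j$. This gives $p(a^A)=\int U_z\,c(dz)$ for a signed measure $c$. The absolute values of the coefficients of $T_l$ sum to at most $3^l$. Also $2/(1+a^j)\le a^{-j/2}$ and $1/a\le e^{1/(2d)}$. The total variation of $c$ is therefore at most
\[
3^la^{-l(1+d/2)}\le e^{2l}=:\Gamma.
\]
Conjugating by $U_x$ gives an operator $F_x=\int\chi_x(z)U_z\,c(dz)$, with $|\chi_x|=1$, such that $\|F_x-\phi_x\phi_x^*\|\le\zeta$.

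The positive operator $Z=\int U_zPU_z^*\,|c|(dz)$ does not depend on $x$ and has trace at most $D\Gamma$. Let $P'$ project onto its eigenvectors with eigenvalue above $\zeta^2/\Gamma$. The rank of $P'$ is at most $D\Gamma^2/\zeta^2$, which is within the stated bound. For a unit vector $u$ with $P'u=0$, the Cauchy--Schwarz inequality gives
\[
|\ip{u}{F_xP\phi_x}|\le\|P\phi_x\|\int\|PU_z^*u\|\,|c|(dz)
\le\|P\phi_x\|\sqrt{\Gamma\ip{u}{Zu}}\le\zeta\|P\phi_x\|.
\]
On the other hand, $F_xP\phi_x$ is within distance $\zeta\|P\phi_x\|$ of $\|P\phi_x\|^2\phi_x$. Hence $\|P\phi_x\|\,|\ip{u}{\phi_x}|\le2\zeta$. Take the supremum over $u$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $d\ge2$, and let $P$ be an orthogonal projection of rank at most $D$. If $\|P\phi_Y\|^2\ge1/d$ almost surely and $\E\|Y\|^2\le dv$, then
\[
S(Y)\le\log D+8\sqrt d\log(4d)+\log\big(2e(1+dv)\big).
\]
\end{lemma}

\begin{proof}
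Lemma~\ref{lem:amplify} with $\delta=1/d$ gives a projection $P'$, of rank $D'$ say, with $\tr(P'\rho_Y)\ge1-1/d$. The eigenvalues of $\rho_Y$ beyond the largest $D'$ thus have total mass $\epsilon\le1/d$. If $\epsilon=0$, then $S(Y)\le\log D'$. Otherwise, write this part of $\rho_Y$ as $\epsilon\rho''$. Since $\tr(A\rho'')\le dv/\epsilon$, (E1) gives
\[
S(Y)\le\log2+\log D'+\epsilon d\,g(v/\epsilon).
\]
The function $g$ is concave with $g(0+)=0$, so $\epsilon g(v/\epsilon)$ increases with $\epsilon$. The last term is therefore at most $g(dv)\le1+\log(1+dv)$.
\end{proof}

\subsection{The Lower Bound}
Theorem~\ref{thm:epi} and Lemma~\ref{lem:entropy} together limit the volume on which a small space can be useful.

\begin{proposition}\label{prop:converse}
Let the designs be bounded and spread. Suppose that $(\log M)/d\to\xi\ge0$ and $(\log D)/d\to\beta>0$. For every fixed $\tau>e^{2\xi}s^{-1}(\beta)$,
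\[
\inf_{|\cC|\le M}e_\tau(\cC,D)\to1.
\]
\end{proposition}

\begin{proof}
For a cell $C$, let $P_C$ project onto $D$ leading eigenvectors of $\int_C\phi_{\sqrt\tau x}\phi_{\sqrt\tau x}^*\,d\mu$. This operator has the same nonzero eigenvalues as $T_C$ for the kernel $G_\tau$. Hence
\begin{equation}\label{eq:captured}
1-e_\tau(\cC,D)=\sum_C\int_C\|P_C\phi_{\sqrt\tau x}\|^2\,d\mu
\le\frac1d+\sum_C\mu(C^+),
\end{equation}
where $C^+=\{x\in C:\|P_C\phi_{\sqrt\tau x}\|^2\ge1/d\}$.

Choose $\epsilon>0$ with $e^{2\xi+2\epsilon}s^{-1}(\beta)<\tau$. Let $\Omega$ be the set on which $\|x\|^2\le2d$ and $p(x)\le(2\pi e)^{-d/2}e^{\epsilon d}$, so that $\mu(\Omega)\to1$. Suppose that $E=C^+\cap\Omega$ has positive volume, and let $Y$ be uniform on $\sqrt\tau E$. Theorem~\ref{thm:epi} and Lemma~\ref{lem:entropy} give
\[
d\,s\Big(\frac{\tau\vol(E)^{2/d}}{2\pi e}\Big)\le S(Y)\le\beta d+o(d).
\]
Thus $\vol(E)\le(2\pi e\,s^{-1}(\beta)/\tau)^{d/2}e^{o(d)}$, uniformly over cells and partitions. It follows that
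\[
\sum_C\mu(C^+\cap\Omega)\le\big(e^{2\xi+2\epsilon}s^{-1}(\beta)/\tau\big)^{d/2}e^{o(d)}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The function $\|\cdot\|_{(D)}$ is convex and unitarily invariant. The integral operator of $G_{\tau+\tau'}$ is an average of conjugates of the operator of $G_\tau$, by the multiplications with $e^{i\omega\cdot x}$ for $\omega\sim\cN(0,\tau'I)$. Hence $e_\tau(\cC,D)$ is nondecreasing in $\tau$. A second use of convexity gives, for every $w>0$,
\begin{equation}\label{eq:mixture}
e(\cC,D)\ge\E_\tau\,e_\tau(\cC,D)\ge Q(w)\,e_w(\cC,D).
\end{equation}
Take $w=W+\eta$. Apply Proposition~\ref{prop:lower}, and then Proposition~\ref{prop:converse} with $\xi=\alpha-\beta$. The convergence in the latter does not involve $k$.
\end{proof}

\section{Practical Considerations}\label{sec:practice}
We now return to the questions in the introduction. Throughout this section, the designs are bounded and spread unless another design is specified.

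\subsection{Trade-Off between $n$ and $r$}
Suppose that the budget is $nr^a=e^{bd}$. The case $a=1$ represents memory, and $a=2$ represents arithmetic.

\begin{corollary}\label{cor:budget}
For $a>0$, let $t_a$ solve $t_as'(t_a)=1/(2a+2)$, and put $\beta_a=s(t_a)$. Subject to $\alpha+a\beta=b$ and $0<\beta\le\alpha$, the resolution has its unique maximum at
\[
\beta=\min\Big\{\beta_a,\frac b{1+a}\Big\}.
\]
Numerically, $e^{\beta_1}\approx1.49$ and $e^{\beta_2}\approx1.27$.
\end{corollary}

\begin{proof}
With $t=s^{-1}(\beta)$, we have $\log W=2b+\log t-2(1+a)s(t)$. By Lemma~\ref{lem:convex}, this is strictly concave in $\log t$ and stationary at $t_a$. The constraint $\beta\le\alpha$ reads $\beta\le b/(1+a)$.
\end{proof}

Thus a small memory budget is best spent on the exact kernel for a subsample. Once $r^{1/d}$ reaches $e^{\beta_1}$, additional memory should go to $n$ alone.

For comparison, a kernel of global rank $r$ predicts in a single space of dimension at most $\min\{n,r\}\le e^{bd/2}$. By Proposition~\ref{prop:converse} with $M=1$, its resolution is at most $s^{-1}(b/2)=W(b/2,b/2)$. At equal memory, partitioning therefore improves the resolution exactly when $b>2\beta_1$, that is, when $(nr)^{1/d}$ exceeds about $2.22$.

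This gives a possible explanation for the opposite findings of \citet{CAS}. Rank was more valuable on YearPredictionMSD, which has 90 continuous attributes. Sample size was more valuable on covtype.binary, which has only ten, and $1.49^{10}\approx54$. The comparison is only suggestive, since these data sets need not satisfy our assumptions.

\subsection{Mat\'ern Base Kernels}
Theorem~\ref{thm:main} is uniform in the kernel, so it also gives relative asymptotics when the risk tends to zero. This covers the customary choice of a bandwidth proportional to $\sqrt d$. Put
\[
\Lambda(\beta)=\frac{e^{2\beta}}{s^{-1}(\beta)}=\Big(1+\frac1N\Big)^{2N+1},\qquad N=g^{-1}(\beta).
\]
By Lemma~\ref{lem:convex}, $\Lambda$ is strictly decreasing. Its limit at infinity is $e^2$.

\begin{corollary}
Let $k(x,x')=\frac{2^{1-\nu}}{\Gamma(\nu)}u^\nu K_\nu(u)$, with $u=\|x-x'\|/\ell$. Fix $\nu>0$, and suppose that $\ell\to\infty$ and $\log\ell=o(d)$. Under \eqref{eq:regime},
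\[
R(n,r)=\frac{1+o(1)}{\Gamma(\nu+1)\,(2\ell^2W)^\nu}
\qquad\text{and}\qquad
\frac{R(n,r)}{R(n,n)}\to\Big(\frac{\Lambda(\beta)}{\Lambda(\alpha)}\Big)^\nu.
\]
\end{corollary}

\begin{proof}
This kernel has the form \eqref{eq:kernel} with $\tau=1/(2\ell^2Z)$, where $Z$ is a gamma variable of shape $\nu$ and scale one. Hence $Q(w)\sim(2\ell^2w)^{-\nu}/\Gamma(\nu+1)$ for each fixed $w>0$, and $e^{-cd}=o(Q(w))$. Apply Theorem~\ref{thm:main} and let $\eta\to0$.
\end{proof}

No hierarchical kernel with $\beta<\alpha$ therefore matches exact regression asymptotically. However, the limiting ratio of the risks is below $(\Lambda(\beta)/e^2)^\nu$, however large $\alpha$ is.

\subsection{Partitioning by Hyperplanes}
Median splits by coordinates, principal axes or random projections give trees of depth $\lceil\log_2(n/r)\rceil$. When the depth is a fraction of $d$, each leaf is unconstrained in many directions. This lowers the resolution, whatever hyperplanes and landmarks are used. We defer the proof to Appendix~\ref{app:hyper}.

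\begin{theorem}\label{thm:hyper}
Let $\mu=\cN(0,I)$, assume \eqref{eq:regime}, and suppose that $\gamma=(\alpha-\beta)/\log2$ lies in $(0,1)$. Define $W_H$ by
\[
(1-\gamma)s(W_H)+\gamma s(W_H/4)=\beta.
\]
Then $W_H<W$. Fix $\eta\in(0,1)$ and a sequence $m=(\gamma+o(1))d$ of integers. For all large $d$ and every kernel \eqref{eq:kernel}, each hierarchical method of rank $r$ with hyperplane splits and depth at most $m$ has risk at least $(1-\eta)Q(W_H+\eta)$.
\end{theorem}

\subsection{Anisotropic Data}
When the variances differ, the optimal partition refines only the directions whose variance exceeds a common level. This is the reverse water-filling rule of rate--distortion theory. The proof is in Appendix~\ref{app:aniso}.

\begin{theorem}\label{thm:aniso}
Let $\mu=\cN(0,\Sigma)$, where $\Sigma$ has fixed eigenvalues $v_1,\dots,v_B>0$ with multiplicities $d_b$, and $d_b/d\to p_b>0$. Assume \eqref{eq:regime}. Define $\theta\in(0,\max_bv_b]$, $\theta_b=\min\{v_b,\theta\}$ and $W$ by
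\[
\sum_bp_b\log\frac{v_b}{\theta_b}=2(\alpha-\beta),\qquad\sum_bp_b\,s(W\theta_b)=\beta.
\]
Then both inequalities for $R(n,r)$ in Theorem~\ref{thm:main} hold with this $W$.
\end{theorem}

\section{Concluding Remarks}
For isotropic Gaussian processes, bounded and spread designs, and exponentially large samples, one explicit resolution determines the best risk of a hierarchical kernel. Partitioning improves this resolution by the factor $(n/r)^{2/d}$ over a global approximation of the same rank. Once the partition is optimal, low-rank coupling between cells gives no further improvement at leading order. The shape of the cells does matter, as the bound for hyperplane trees shows.

The results have limits. They are asymptotic, and the error $O(\sqrt d\log d)$ in the exponent is not negligible at moderate $d$. Coupling between cells may well help at that scale. The risk is averaged over the Gaussian process, and product kernels such as $\exp(-\|x-x'\|_1)$ are not covered. The lower bounds do not apply to features learned from the responses, to overlapping neighborhoods, or to formats that compress only well-separated blocks. Finding the corresponding trade-off for the last two classes is a natural next problem.

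\appendix
\section{Proof of Theorem~\ref{thm:hyper}}\label{app:hyper}
Strict convexity in Lemma~\ref{lem:convex} gives
\[
(1-\gamma)s(W)+\gamma s(W/4)>s(4^{-\gamma}W)=\beta,
\]
and hence $W_H<W$.

Let $\cC$ be the set of leaf domains, so that $|\cC|\le2^m$. On each leaf, the predictor belongs to a space of dimension at most $2r$ that does not depend on $f$. Put $\tau=W_H+\eta$ and $D=2r$. By \eqref{eq:captured} and \eqref{eq:mixture}, it suffices to show that $\sum_C\mu(C^+)\to0$ uniformly over the trees.

For a leaf $C$, choose an $m$-dimensional subspace containing the normals of its hyperplanes. Write $x=(x',x'')$ for the components in this subspace and in its orthogonal complement. Membership in $C$ depends only on $x'$. Under $\mu(\cdot\mid C)$, the component $x''$ is therefore standard normal and independent of $x'$. Let $E_C$ be the part of $C^+$ on which
\[
\big|\|x\|^2-d\big|\le d^{3/4}\qquad\text{and}\qquad\big|\|x''\|^2-(d-m)\big|\le d^{3/4}.
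\]
Apply Chebyshev's inequality to the first condition globally and to the second within each leaf. Together they remove a total mass of at most $4/\sqrt d$. The leaves with $\mu(C)<2^{-m}/d$ have total mass at most $1/d$. It remains to show, for large $d$, that every other leaf has $\mu(E_C)<\mu(C)/d$.

Suppose that one does not, and let $Y=(Y',Y'')$ have law $\mu(\cdot\mid E_C)$. Since $\mu(E_C)\ge2^{-m}/d^2$,
\[
h(Y)=\log\mu(E_C)+\frac d2\log(2\pi)+\frac12\E\|Y\|^2\ge\frac d2\log(2\pi e)-m\log2-o(d).
\]
The relative entropy of the law of $Y$ with respect to $\mu(\cdot\mid C)$ is at most $\log d$. By the chain rule for relative entropy,
\[
0\le-h(Y''\mid Y')+\frac{d-m}2\log(2\pi)+\frac12\E\|Y''\|^2\le\log d.
\]
Thus $h(Y''\mid Y')=\frac{d-m}2\log(2\pi e)+o(d)$, and consequently $h(Y')\ge\frac m2\log(2\pi e/4)-o(d)$. Theorem~\ref{thm:epi} with two blocks gives
\[
S(\sqrt\tau Y)\ge d\big(\gamma s(\tau/4)+(1-\gamma)s(\tau)\big)-o(d).
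\]
The coefficient of $d$ exceeds $\beta$ because $\tau>W_H$. Lemma~\ref{lem:entropy}, however, gives $S(\sqrt\tau Y)\le\beta d+o(d)$. All error terms are uniform over leaves and trees, so this is a contradiction for large $d$.\qed

\section{Proof of Theorem~\ref{thm:aniso}}\label{app:aniso}
Write $x=(x_1,\dots,x_B)$ for the components in the eigenspaces of $\Sigma$.

For the upper bound, let $\tau_0=W-\eta$. Choose $v>1$ with $v\tau_0<W$, and numbers $\beta_b>s(v\tau_0\theta_b)$ with $\sum_bp_b\beta_b<\beta$. In block $b$, apply Lemma~\ref{lem:partition} with squared radii $d_bvv_b$ and $d_bv\theta_b$. Take the product of these partitions, and merge all points left over in some block into one cell. There are at most $(n/r)e^{o(d)}$ cells, and the expected leftover mass is exponentially small.

On each other cell, take the tensor product of the spaces and feature maps given by Lemma~\ref{lem:ball} with the exponents $\beta_b$. The dimension is at most $\exp(\sum_bd_b\beta_b)\le re^{-cd}$ for some $c>0$. All factors have norm at most one, so the feature error is at most the sum of the $B$ errors. The proof now ends as for Theorem~\ref{thm:main}(a).

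For the lower bound, put $\tau=W+\eta$, $M=3n/r$ and $D=5r$. By Proposition~\ref{prop:lower}, \eqref{eq:captured} and \eqref{eq:mixture}, it again suffices to show that $\sum_C\mu(C^+)\to0$ uniformly over partitions with at most $M$ cells. Let $\Omega$ be the set on which $|\,\|x_b\|^2/(d_bv_b)-1|\le d^{-1/4}$ for every $b$. Then $\mu(\Omega)\to1$, and on $\Omega$ the density equals $e^{o(d)}\prod_b(2\pi ev_b)^{-d_b/2}$.

Suppose that a cell has $\mu(C^+\cap\Omega)\ge1/(dM)$. Let $Y$ be uniform on $C^+\cap\Omega$, and define $t_b$ as in Theorem~\ref{thm:epi}. The bound on the second moments and the lower bound on the volume give, respectively,
\[
t_b\le v_b(1+o(1))\qquad\text{and}\qquad\sum_b\frac{d_b}d\log\frac{t_b}{\theta_b}\ge-o(1).
\]
Let $\kappa=\tau\theta s'(\tau\theta)>0$. We claim that
\[
s(\tau t_b)\ge s(\tau\theta_b)+\kappa\log(t_b/\theta_b)-o(1).
\]
If $\theta_b=\theta$, this is the tangent inequality from Lemma~\ref{lem:convex}. If $\theta_b=v_b<\theta$, the tangent at $\theta_b$ has slope at most $\kappa$, and $\log(t_b/\theta_b)\le o(1)$, which gives the claim again. Summing over $b$ and applying Theorem~\ref{thm:epi}, we obtain
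\[
S(\sqrt\tau Y)\ge d\sum_bp_bs(\tau\theta_b)-o(d).
\]
The sum exceeds $\beta$ because $\tau>W$, which contradicts Lemma~\ref{lem:entropy} for large $d$. Hence $\sum_C\mu(C^+\cap\Omega)\le1/d$.\qed

\end{document}
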